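# A Pseudoflow-Based Simplex with Near-Linear Expected Running Time for Perturbed Transportation and Minimum Cut Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze Hochbaum's pseudoflow-based simplex when the cheapest merger arc is chosen to enter. The network has $n$ nodes and $m$ arcs, and arbitrary capacities and supplies. Suppose the arc costs are independent and nonnegative, with densities at most $\phi$. The algorithm then generates the minimum cost flow curve up to slope $R$ in at most $2m\phi R$ expected pivots and $O(m\log m+m\phi R\log^2m)$ expected time. For costs in $[0,1]$, $R=1$ suffices for transportation and maximum weight bipartite matching, and $R=n$ for general networks. Under truncated Gaussian noise of deviation $\sigma$, transportation takes only $O(n\sqrt{\log n}/\sigma+n\log n)$ expected pivots. All breakpoints for linearly increasing supplies are found within the time bound of a single run, up to logarithmic factors.

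The same algorithm solves maximum flow exactly in near-linear expected time when a single parameter of the input is random. This requires each terminal capacity to vary with the parameter at a rate at least the capacity of the other arcs at its node, and the rates to be polynomially related. A similar bound holds for closure problems of small depth.

## 1 Introduction

The network simplex method is much faster in practice than its known bounds suggest. For maximum flow, the simplex algorithms of [GH90, GGT91] and the pseudoflow-based simplex of Hochbaum [Hoc98] have a bound of $O(mn)$ pivots. Hochbaum also showed that her simplex performs a complete parametric analysis in the time of one run, $O(mn\log n)$. Once arcs have costs, the number of breakpoints can be exponential [Z73].

Smoothed analysis [ST04] is the usual way to explain such gaps. Its standard model perturbs the constraint matrix and so destroys the network. The closest result for networks is due to Brunsch et al. [BCM+15]. For independent costs in $[0,1]$ with densities at most $\phi$, they bound the successive shortest path algorithm by $O(mn\phi)$ expected augmentations and $O(mn\phi(m+n\log n))$ expected time. A smoothed lower bound for a network simplex appears in [CM15]. Karp [K80] obtained $O(n^2\log n)$ expected time for assignment with independent, identically distributed costs.

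We prove near-linear bounds for a simplex algorithm on graphs chosen by an adversary. Degenerate pivots and the search for entering arcs are both counted. The results are:

1. With independent costs in $[0,1]$ of density at most $\phi$, transportation and maximum weight bipartite matching take $O(m\phi\log^2m)$ expected time. For transportation this includes the optimum for every amount shipped. General minimum cost flow takes $O(mn\phi\log^2m)$, which improves the bound of [BCM+15] by a factor of almost $m$ (Theorem 9).
2. With truncated Gaussian noise of deviation $\sigma$ on costs in $[0,1]$, transportation takes $O(n\sqrt{\log n}/\sigma+n\log n)$ expected pivots. This is nearly linear in the number of *constraints* (Corollary 10).
3. Maximum flow and minimum cut take near-linear expected time at a random value of one parameter, provided the parameter moves every node weight sufficiently (Theorem 11).
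4. With random costs, monotone parametric analysis of minimum cost flow has the time bound of a single run, up to logarithmic factors and the size of the parametric input (Theorem 13).
5. The pivot bound $2m\phi R$ is tight up to a constant for $14\le\phi\le2^n$ and $2\le R\le n$. This also closes the gap between the upper and lower bounds of [BCM+15] (Theorem 15).

These are not worst-case bounds. A single instance with polynomially bounded integer data can be solved in almost-linear time [CKL+22], and recently in near-linear time [W26], by continuous optimization. We do not improve on that. Those algorithms are not simplex methods, and tracing a curve with them takes a call per breakpoint. For comparison, the classical bound for assignments of all cardinalities is $O(n^3)$; see [R21].

The entering rule is classical: it is the Hungarian, or successive shortest path, method carried out on a tree. What is new is its implementation and analysis. An arc is examined again only after two monotone quantities, one at each endpoint, have both grown by its reduced cost. Under random costs, the total work is then proportional to the movement of the prices, up to logarithmic factors.

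### 1.1 Notation

The graph $G=(V,A)$ has no loops or isolated nodes, and $m\ge2$. Node $v$ has a weight $w_v\in\mathbb R$. Arc $a$ has a capacity $c_a\in(0,\infty]$ and a cost $\gamma_a\ge0$. The network $G_{st}$ has in addition an arc $(s,v)$ of capacity $w_v$ if $w_v>0$, and an arc $(v,t)$ of capacity $-w_v$ if $w_v<0$. These arcs cost nothing.

A *pseudoflow* is a vector $f$ on $A$ with $0\le f\le c$. The *excess* of $v$ is $e_v=w_v+\mathrm{inflow}(v)-\mathrm{outflow}(v)$, and $-e_v$ is its *deficit*. An arc $a=(u,v)$ gives a *residual arc* $(u,v)$ of cost $\gamma_{uv}=\gamma_a$ if $f_a<c_a$, and a residual arc $(v,u)$ of cost $\gamma_{vu}=-\gamma_a$ if $f_a>0$.

We write $x^+=\max\{x,0\}$ and $d(X)=\sum_{v\in X}d_v$, and put $\infty\cdot0=0$. An arithmetic operation, a comparison, or a draw of a uniform real takes unit time.

## 2 The Priced s-Excess Problem

**Problem Name:** *Priced s-Excess*

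**Instance:** *A graph with weights, capacities and costs as above, and a number $\theta\ge0$.*

**Optimization Problem:** *Find prices $p\in[0,\theta]^V$ that maximize*
$$F(p)=\sum_{v}w_vp_v-\sum_{a=(u,v)}c_a\,(p_u-p_v-\gamma_a)^+ .$$

If $\gamma=0$ and $p$ is the indicator of a set $S$, then $F(p)$ is the s-excess of $S$. The sets of maximum s-excess are the source sets of the minimum cuts of $G_{st}$ [Hoc98, Lemma 3].

The *reduced cost* of $a=(u,v)$ is $r_a=\gamma_a-p_u+p_v$. The *slack* of a residual arc $(x,y)$ is $\gamma_{xy}-p_x+p_y$.

**Lemma 1.** *For every pseudoflow $f$ and every $p\in[0,\theta]^V$,*
$$F(p)\le\sum_a\gamma_af_a+\theta\sum_ve_v^+ .\tag{1}$$
*Equality holds if and only if*

- (C1) *every residual arc has nonnegative slack, and*
- (C2) *$p_v=\theta$ whenever $e_v>0$, and $p_v=0$ whenever $e_v<0$.*

*Proof.* We have $\sum\gamma_af_a+\sum p_ve_v=\sum w_vp_v+\sum r_af_a$. Now use $\theta e_v^+\ge p_ve_v$ and $r_af_a\ge-c_a(-r_a)^+$. The equality cases are (C2) and (C1). □

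The *cost curve* $g(k)$ is the minimum cost of a flow of value $k$ in $G_{st}$. It is convex and piecewise linear. For a flow of value $k$, the right side of (1) is its cost plus $\theta(\sum w_v^+-k)$. Hence a flow that satisfies (C1) and (C2) has cost $g(k)$, and $\theta$ is a subgradient of $g$ at $k$.

Fix a bound $R>0$ on $\theta$. Throughout we assume that the costs are *generic*: no nontrivial integer combination of them is an integer multiple of $R$, including zero. Independent costs with densities are generic almost surely.

## 3 A Normalized Tree with Prices

Following [Hoc98], we keep a pseudoflow and a rooted spanning forest, whose components are called *branches*. A branch and its nodes are *strong* if its root has positive excess, and *weak* otherwise. We add prices, and maintain three properties.

**Property 1.** *Only roots have nonzero excess. Every out-of-tree arc is empty or saturated.*

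**Property 2.** *Each tree edge has positive residual capacity from parent to child.*

**Property 3.** *The prices lie in $[0,\theta]$ and satisfy (C1). Tree arcs have reduced cost zero. Strong roots have price $\theta$, and weak roots have price $0$.*

Property 2 is Cunningham's strong feasibility [C76]. Here it makes the prices independent of the history of the run.

**Lemma 2.** *Under Properties 1–3, $p$ is the coordinatewise least maximizer of $F$ on $[0,\theta]^V$.*

*Proof.* By Lemma 1, $p$ is a maximizer, and every maximizer $p'$ satisfies (C1) and (C2) with $f$. Thus $p'\ge p$ at the roots. If $y$ is a child of $x$, then $(x,y)$ is residual, so $p'_x-p'_y\le\gamma_{xy}=p_x-p_y$. Induction down the branches gives $p'\ge p$. □

## 4 The Description of the Algorithm

### 4.1 The Cheapest Merger Simplex

```
begin
  θ ← 0, f ← 0, p ← 0; each node is a branch.
  repeat
    Raise: increase θ and all strong prices at unit rate, until
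      θ = R (then stop), or until a residual arc (x,y) with
      x strong and y weak has slack 0.
    Merge: add [x,y] to the forest. List, in this order,
      the excess of root(x),
      the residual capacities along [root(x),...,x,y,...,root(y)],
      the deficit of root(y).
    Push: send the least listed amount δ along this path.
    Split: the first item equal to δ leaves. If it is an edge,
      delete it. If it is the excess or deficit of a root,
      that node ceases to be a root.
end
```

Merge, Push and Split form a *pivot* of the pseudoflow-based simplex [Hoc98, Section 6.1]. We call each Raise a *phase*.

**Lemma 3.** *The algorithm maintains Properties 1–3, and $f$ is always a feasible flow in $G_{st}$. Every phase has positive length, and the algorithm is finite. The pivots with $\delta>0$ list the pieces of $g$ of slope less than $R$: the slope is $\theta$ and the length is $\delta$.*

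*Proof.* A phase decreases only the slacks from strong to weak nodes, and keeps $0\le p\le\theta$. A pivot changes no price and pushes only on arcs of reduced cost zero. A surviving root keeps its type. This gives Properties 1 and 3. Each $e_v$ stays between $0$ and $w_v$, so $f$ is feasible.

For Property 2, edges off the path keep their orientation. Path edges before the leaving item point downward in the direction of the push, and are not saturated. Path edges after it point downward against the push, which suffices if $\delta>0$. If $\delta=0$, the leaving item comes after $[x,y]$, and the edges after it keep their orientation and flow.

At a pivot, $\theta$ equals the cost of the path. The slack of any other out-of-tree arc $b$ is therefore an integer combination of costs in which $\gamma_b$ has coefficient $\pm1$. By genericity it is positive. A leaving edge is residual only from a weak node to a strong node. So the next phase has positive length. As there are finitely many paths, the algorithm is finite. The last claim holds because (C1) and (C2) hold throughout every phase and every push. □

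### 4.2 Finding the Entering Arc

Call a node *moving* in a phase if its price rises, and *resting* otherwise. Let $\tau$ be the total length of the phases so far; until Section 7, $\tau=\theta$. Put $q_v=\tau-p_v$. Both $p_v$ and $q_v$ are nondecreasing.

An out-of-tree arc is residual in exactly one direction $(x,y)$, with slack
$$\gamma_{xy}-p_x+p_y=\gamma_{xy}+q_x-q_y .$$
To *arm* the arc when its slack is $\kappa>0$, we record two keys, $p_x+\kappa$ and $q_y+\kappa$. The slack cannot vanish before $p_x$ has reached the first key *and* $q_y$ has reached the second.

The arc waits in a heap at $x$ until the first key is reached. It then waits, if necessary, in a second heap at $y$ until the second key is reached. Then it is *inspected*. If its slack is zero, it is the entering arc. Otherwise the inspection *fails*, and the arc is armed again.

All arcs are armed at the start. The slack of a leaving edge grows during the next phase, and we arm it at the end of that phase.

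**Lemma 4.** *An arc has at most one failed inspection per phase. A run with $P$ pivots and $J$ failed inspections takes $O((m+P+J)\log m)$ time.*

*Proof.* Suppose an inspection fails with slack $\kappa$. A second inspection in the same phase requires both $p_x$ and $q_y$ to grow by $\kappa$. Then $x$ is moving, $y$ is resting, and the slack has fallen to zero.

Join the strong roots to $s$ and the weak roots to $t$. The moving nodes then form one tree and the resting nodes another. Store both as Euler tour trees [T97]. These support link, cut, access to a node value, addition to all values of a tree, and the minimum over a tree, in $O(\log n)$ time each.

Each node stores its price and the distance to the least key in each of its two heaps. The next key to be reached is found from the minimum first distance in the moving tree and the minimum second distance in the resting tree. Advancing to it takes three additions to whole trees.

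There are at most $m+P+J$ armings, each causing $O(1)$ heap and tree operations. Pushes, bottlenecks and changes of root take $O(\log n)$ amortized time with dynamic trees [ST83, GGT91]. □

## 5 The Complexity under Random Costs

In this section the costs are independent, and $\gamma_a$ has a density $\rho_a\le\phi$. All other data are fixed.

### 5.1 Removing One Arc

The *price path* $\Gamma$ is the polygonal curve traced by $(\theta,p)$. All its coordinates are nondecreasing and lie in $[0,R]$. For an arc $a=(u,v)$ define two instances:

- In *instance 0*, the arc $a$ is deleted.
- In *instance 1*, it is deleted and weight $c_a$ is moved from $u$ to $v$. This instance is omitted when $c_a=\infty$, in which case $r_a\ge0$ always.

Their price paths $\Gamma_a^0$ and $\Gamma_a^1$ do not depend on $\gamma_a$. On each path write $\Delta=p_u-p_v$. The idea of recovering the state of an algorithm without one arc's cost is from [BCM+15], where it is applied to flows. We apply it to prices.

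**Lemma 5.** *A point of $\Gamma$ with $r_a>0$ lies on $\Gamma_a^0$, and a point with $r_a<0$ lies on $\Gamma_a^1$. If a pivot of $\Gamma$ occurs at such a point, then so does a pivot of the corresponding path.*

*Proof.* Near the point, $F$ differs by a constant from the objective $F^j$ of the corresponding instance. By concavity, $p$ maximizes $F^j$. Suppose the least maximizer $p'$ of $F^j$ differs from $p$. Then the points of the segment $[p,p']$ close to $p$ maximize $F$ and lie below $p$, contrary to Lemma 2.

If an arc $b$ enters at the point, then a short segment of $\Gamma$ ending there lies on $\Gamma_a^j$, and $|r_b|$ decreases to zero along it. In any run this causes a pivot. □

### 5.2 The Number of Pivots

**Lemma 6.** *Given all costs but $\gamma_a$, the expected number of times that $a$ enters is at most $\sum_j\int_{\Gamma_a^j}\rho_a(\Delta)\,|d\Delta|$.*

*Proof.* Just before $a$ enters, $r_a\ne0$. By Lemma 5 the entry occurs on a segment of some $\Gamma_a^j$ on which $\Delta$ is not constant, at the point where $\Delta=\gamma_a$. Such a segment contains at most one such point. It contains one with probability equal to the integral over the segment. □

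**Theorem 7.** *(a) $\mathbb E P\le2m\phi R$.*

*(b) If all capacities are infinite and $\rho_a(x)\le\alpha\Pr[\gamma_a\le x]+\beta$ for all $a$ and $x$, where $\alpha,\beta\ge0$, then $\mathbb EP\le(\alpha n+\beta m)R$.*

*Proof.* On a price path, $|d\Delta|\le d\theta$. This and Lemma 6 give (a).

For (b), let $\Delta_a(\theta)$ be the value of $\Delta$ on $\Gamma_a^0$. By Lemma 6,
$$\mathbb EP\le\int_0^R\sum_a\big(\alpha\Pr[\gamma_a\le\Delta_a(\theta)]+\beta\big)\,d\theta .$$
If $r_a>0$ at $\theta$, then $\gamma_a>\Delta_a(\theta)$ by Lemma 5. So the event $\gamma_a\le\Delta_a(\theta)$ forces $r_a=0$. By genericity, the arcs of reduced cost zero form a forest. The probabilities therefore sum to less than $n$. □

Conditions of the kind used in (b) hold for exponential-type noise. Such noise has been used in the analysis of general simplex methods [KS06, BBHK25].

### 5.3 The Number of Inspections

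A *clock* for $a=(u,v)$ is one of the three functions $\theta$, $p_u+p_v$ and $q_u+q_v$. Every clock $\mu$ is nondecreasing and satisfies $|d\Delta|\le d\mu$. Moreover, it advances by at least $\kappa$ between an arming with slack $\kappa$ and the next inspection.

Let $\eta=1/(\phi m^2)$. For each $a$ and $j$, choose a clock without looking at $\gamma_a$, and put
$$I_a^j=\int_{\Gamma_a^j}\frac{d\mu}{\max\{|\gamma_a-\Delta|,\eta\}} .$$
At a fixed point of $\Gamma_a^j$, the expectation of the integrand over $\gamma_a$ is largest when the density equals $\phi$ on an interval centered at $\Delta$. It is therefore at most
$$2\phi\int_0^{1/(2\phi)}\frac{dx}{\max\{x,\eta\}}\le2\phi(1+2\ln m).\tag{2}$$

**Lemma 8.** $\mathbb EJ=O\big(m+\phi R+\mathbb EP+\sum_{a,j}\mathbb EI_a^j\big)$.

*Proof.* Consider first a failed inspection of $a$ with slack $\kappa\ge\eta$. The sign of $r_a$ selects an index $j$, and with it a clock. Take the stretch of $\Gamma$ after the inspection on which this clock has advanced by less than $\kappa$.

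On this stretch $r_a$ keeps its sign and $|r_a|\le2\kappa$. So the stretch lies on $\Gamma_a^j$ and contributes at least $1/2$ to $I_a^j$, unless the run ends first. The stretch is over by the next inspection, so the stretches of $a$ are disjoint. Hence $a$ has at most $1+2\sum_jI_a^j$ such inspections.

Now consider failed inspections with slack below $\eta$. An arc has at most one per phase. Its slack is linear on the phase, so it is below $\eta$ at one end. If it is zero there, the arc is the entering arc of the phase, since the arc that just left is not yet armed. This case occurs at most $P$ times.

Otherwise $0<|r_a|<\eta$ at a pivot point or an endpoint of $\Gamma$, and each such point serves at most two phases. By Lemma 5, it is a pivot point or an endpoint of some $\Gamma_a^j$. These points do not depend on $\gamma_a$, and each satisfies $|\gamma_a-\Delta|<\eta$ with probability at most $2\phi\eta$. By Theorem 7(a), their expected number is $O(m+m\phi R)$. Summing over $a$ and $j$ gives $O(m\phi\eta(m+m\phi R))=O(1+\phi R)$. □

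**Theorem 9.** *For independent nonnegative costs with densities at most $\phi$, the algorithm generates all pieces of the cost curve of slope less than $R$ in $O(m\log m+m\phi R\log^2m)$ expected time.*

*Proof.* Use the clock $\theta$. By (2), $\mathbb EI_a^j=O(\phi R\log m)$. Apply Theorem 7(a) and Lemmas 8 and 4. □

### 5.4 Transportation and Matching

Let the costs lie in $[0,1]$. Every slope of $g$ is the cost of a simple path, so $R=n$ gives the whole curve in any network.

In the *transportation problem*, each supply node is joined to each demand node by an arc of infinite capacity. While an excess and a deficit remain, the arc between them forces $\theta<1$ almost surely. So $R=1$ gives the whole curve. With unit weights this is the optimal assignment cost for every cardinality.

For maximum weight matching or $b$-matching in any bipartite graph, let $\gamma_a$ be one minus the weight of $a$. At $\theta=1$, minimizing the right side of (1) maximizes the total weight. So again $R=1$.

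**Corollary 10.** *Let a transportation problem on $n$ nodes have arbitrary supplies, demands, and costs in $[0,1]$. Add to each cost independent Gaussian noise of deviation $\sigma$, conditioned to be at most $2\sigma\sqrt{\ln m}$ in absolute value. The perturbed problem is solved exactly, for all amounts shipped, in $O(n\sqrt{\log n}/\sigma+n\log n)$ expected pivots.*

*Proof.* Let $z=2\sqrt{\ln m}$. Adding $z\sigma$ to all costs makes them nonnegative and changes no optimal plan for a given amount. Then $R=1+2z\sigma$ suffices. On its support the density satisfies $\rho_a'\le(z/\sigma)\rho_a$, and at the left end it is at most $1/(\sigma m^2)$. By integration, Theorem 7(b) applies with $\alpha=z/\sigma$ and $\beta=1/(\sigma m^2)$. □

## 6 Maximum Flow at a Random Parameter Value

We return to the problem of [Hoc98], which has no costs. The weights are $w_v+\lambda d_v$ with $d_v>0$. So source capacities increase and sink capacities decrease with $\lambda$, as in [GGT89]. Put $H=1+\ln(d(V)/\min_vd_v)$. We treat two cases.

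- **(i) Cut problems.** Each $d_v$ is at least the total capacity of the arcs of $A$ incident to $v$. Here we put $h=1$.
- **(ii) Closure problems.** All capacities are infinite, and $G$ is acyclic with no path of more than $h$ arcs. Also $|w_v+\lambda d_v|\le d_v$ for all $v$ and all possible $\lambda$.

The conditions on $d$ can be met by scaling $d$ up and $\lambda$ down, which decreases the number $\sigma$ below by the same factor. In the open-pit problem of [LG65], $h$ is at most the number of benches.

The algorithm draws its own costs, independently and uniformly from $[0,1]$, and runs with $R=n$. These costs serve only as a randomized pivot rule.

**Theorem 11.** *In cases (i) and (ii), let $\lambda$ have a density at most $1/\sigma$, where $\sigma\le1$. The algorithm returns an exact maximum flow and minimum cut for the drawn $\lambda$. It makes $O(mhH\log m/\sigma)$ expected pivots and takes $O(mhH\log^3m/\sigma)$ expected time.*

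In particular, case (i) with polynomially related rates $d_v$ takes $O(m\log^4m/\sigma)$ expected time on every graph.

Although $\theta$ runs up to $n$, we show that a typical price stays close to $0$ or close to $\theta$. The proof is a ball growing argument. Bernstein, Holm and Rotenberg [BHR19] use a similar argument to bound augmenting paths in online matching.

**Lemma 12.** *Each node $v$ has a number $\lambda_v$, independent of $\lambda$ and of the costs, with the following property. Let $\delta=|\lambda-\lambda_v|$ and $L_v=\min\{n,\,2hH(1+1/\delta)\}$. Throughout the run, $p_v\le L_v$ if $\lambda<\lambda_v$, and $q_v\le L_v$ if $\lambda>\lambda_v$.*

*Proof.* Let $\lambda_v$ be the least real parameter value at which some maximum s-excess set contains $v$. By continuity, another maximum set at $\lambda_v$ omits $v$.

Suppose $\lambda<\lambda_v$, and let $Q$ be the complement of the latter set. A maximum flow $f^*$ at $\lambda_v$ saturates the arcs entering $Q$, is zero on the arcs leaving $Q$, and has no positive excess in $Q$. With the weights at $\lambda$, its excess at $u\in Q$ is at most $-\delta d_u$.

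Let $f$ and $p$ be the current flow and prices. If $Y\subseteq Q$ has only positive prices, then $f$ has no deficit in $Y$. Hence
$$\text{the net outflow of }f^*-f\text{ from }Y\text{ is at least }\delta\,d(Y).\tag{3}$$
Arcs between $Y$ and $V\setminus Q$ make no positive contribution to this outflow. Put $Z_z=\{u\in Q:p_u\ge z\}$. We claim that
$$d(Z_{z-h})\ge(1+\delta)\,d(Z_z)\qquad\text{for }z>h.\tag{4}$$

In case (i), take $Y=Z_z$. An arc with a positive contribution to (3) is residual in the direction out of $Y$. By (C1), its other end lies in $Z_{z-1}\setminus Y$. It contributes at most its capacity. So $\delta d(Y)\le d(Z_{z-1}\setminus Y)$, which is (4).

In case (ii), let $Y$ be the set reachable from $Z_z$ by directed paths inside $Q$. Every arc is residual, so $Y\subseteq Z_{z-h}$. No arc goes from $Y$ to $Q\setminus Y$. By (3), $f$ therefore sends at least $\delta d(Y)$ into $Y$.

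Decompose $f$ into paths from its supply nodes. No arc enters $Q$, since the cut is finite. So a path that enters $Y$ does so once, and starts in $Q\setminus Y$. Prices do not increase along arcs that carry flow, so the path starts in $Z_{z-h}\setminus Y$. At most $d_u$ units start at a node $u$. Thus $\delta d(Y)\le d(Z_{z-h}\setminus Y)$, and (4) follows.

If $p_v>ih$ for an integer $i$, then (4) gives $(1+\delta)^i\le d(V)/d_v$. Hence $i\le H(1+1/\delta)$. Together with $p_v\le n$, this proves the first bound.

For the second, reverse all arcs, negate all weights, and replace $p$ by $q$. This preserves (C1), (C2) and the feasibility of $f$, which are all that we used. □

*Proof of Theorem 11.* At $\theta=n$ there is no residual arc from a strong node to a weak node. Otherwise, adding the price differences along the path between their roots would give $\theta\le n-1$. So the strong nodes are the source set of a cut saturated by the feasible flow $f$, and both are optimal.

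Fix $a=(u,v)$ and $j$. Instance $j$ satisfies the same hypothesis, (i) or (ii). Apply Lemma 12 to it, and let $L=L_u+L_v$. Since
$$\mathbb E\min\{n,1/\delta\}\le1+\frac2\sigma(1+\ln n),$$
we have $\mathbb EL=O(hH\log m/\sigma)$. We choose the clock as follows; the choice does not depend on $\gamma_a$.

- If the lemma bounds $p_u$ and $p_v$, use $p_u+p_v$. It advances by at most $L$.
- If it bounds $q_u$ and $q_v$, use $q_u+q_v$. It advances by at most $L$.
- Otherwise $|\Delta|\ge\theta-L$, and we use $\theta$. For $\theta\ge2L+2$ we have $|\gamma_a-\Delta|\ge\theta/2$ and $\rho_a(\Delta)=0$. This part of the path adds nothing in Lemma 6, and at most $2\ln n$ to $I_a^j$.

In each case the integral in Lemma 6 is at most $2L+2$. By (2), the expectation of $I_a^j$ given $\lambda$ is $O((L+1)\log m)$. Sum over $a$ and $j$, apply Lemmas 8 and 4 with $\phi=1$ and $R=n$, and average over $\lambda$. □

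## 7 Parametric Analysis

We return to random costs, and fix $\theta=R$. Each weight is now a continuous, nondecreasing, piecewise linear function $w_v(\lambda)$ on $[0,1]$. There are $K$ pieces in all. The functions may be revealed online, but must not depend on the costs. This covers the monotone setting of [GGT89, Hoc98] with costs added, as well as supplies that arrive one at a time.

**Theorem 13.** *Let the costs be independent and nonnegative, with densities at most $\phi$. After one run at $\lambda=0$, at most $2m\phi R+n$ further expected pivots pass through an optimal tree for every $\lambda$. They yield all breakpoints of the optimal value. The total expected time is $O((m+K+m\phi R)\log^3m)$.*

### 7.1 The Parametric Iteration

Call a nonempty set $X$ *critical* at $\lambda$ if its weight is a signed sum of finite capacities, possibly empty. Add $\varepsilon\xi_v$ to each weight, where the $\xi_v$ are independent and uniform in $[0,1]$. Almost surely, for all small $\varepsilon>0$, at most one set is critical at each $\lambda$. This set has positive rate $d(X)$, where $d_v=w_v'(\lambda)$, and no set is critical at an end of a piece. Indeed, there are finitely many possible coincidences, and each is a nontrivial linear equation in $\varepsilon$.

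We treat $\varepsilon$ symbolically, at constant cost per operation, and set it to zero in the output. The run is the same as for a small fixed $\varepsilon$ that does not depend on the costs.

Join all roots to one extra node by *root arcs*, which carry their excesses. As $\lambda$ grows, each node sends its added weight to its root. The flow above a subtree $X$ thus grows upward at rate $d(X)\ge0$. The prices stay optimal until, at some $\lambda_0$, the edge above a subtree $X$ saturates or the deficit of a weak branch $X$ vanishes. We then perform three steps.

1. Remove that edge or root arc.
2. Raise the prices in $X$ until a residual arc out of $X$ has slack zero, or some price in $X$ reaches $R$. This is a phase with moving set $X$, and it is carried out as in Section 4.2.
3. Attach $X$ by that arc, or make that node the strong root of $X$. Push the amount $d(X)(\lambda-\lambda_0)$ around the resulting cycle, so that the flow on the removed arc stays constant.

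Conditions (C1) and (C2) hold throughout. By genericity, the phase has positive length and ends without a tie. After it, only the entering arc is at a bound, because only $X$ is critical. Its flow moves away from that bound, so $\lambda$ can advance. Genericity also ensures that every out-of-tree arc has positive slack between phases.

The slope of the optimal value is $\sum d_vp_v$. It is easily updated after a phase or a change of rate.

### 7.2 Finding the Leaving Arc

The residual capacities of the tree edges are now linear functions of $\lambda$. We replace infinite ones by sufficiently large finite ones. We use kinetic tournaments [BGH99], with a potential argument that is folklore for kinetic segment trees.

**Lemma 14.** *The following operations take $O(\log^3n)$ amortized time each: link, cut, pushing a linear function along a path, and advancing $\lambda$ to a given value or until a residual capacity falls to zero.*

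*Proof.* Use a top tree [AHLT05]. This is a binary hierarchy of clusters of height at most $D=O(\log n)$. A link, a cut, or the exposure of a path creates and destroys $O(\log n)$ clusters. A cluster with two boundary nodes has a cluster path, which is an edge or is composed of the paths of one or two children.

For each direction of a cluster path, store an edge of least current residual capacity, its *winner*. When two paths are concatenated, the winner is found by one comparison. Each cluster also stores the next value of $\lambda$ at which one of two events occurs within it: a comparison reverses, or the winner of a maximal path off its own cluster path falls to zero. An edge on no cluster path counts as such a path. The winners of the top cluster are checked directly.

A push adds the same function to all edges of the exposed path in a given direction. It changes no comparison and no stored event, so it can be recorded lazily. To advance $\lambda$, process the reversals in order, in $O(\log n)$ time each.

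Call a comparison *unstable* if its loser has smaller slope than its winner. Only these can reverse. Give each unstable comparison the potential $D+1$ minus the height of its cluster. An operation adds $O(\log^2n)$ potential.

A reversal makes its comparison stable, and replaces a winner by one of equal value and smaller slope. Higher comparisons won by that side cannot become unstable. Only the first one lost by that side can, and it has smaller potential. So each reversal lowers the potential by at least one. □

### 7.3 The Complexity

*Proof of Theorem 13.* Let $\Gamma$ be the curve traced by $(\lambda,p)$. We claim that it consists of *all* pairs in which $p$ is optimal for $\lambda$. Every optimal $p$ satisfies (C1) and (C2) with the current pseudoflow. Between pivots, all tree arcs are strictly between their bounds and all roots have nonzero excess, so $p$ is unique. At a pivot, $p$ is determined up to a common shift on $X$. The leaving arc bounds this shift from below, and the entering arc bounds it from above. This proves the claim.

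The same holds for instances 0 and 1 of any arc, since their critical sets are critical in the given instance. Lemma 5 follows as before, because a local maximizer of a concave function is a global one. Its second assertion also covers pivots at which a price reaches $R$.

All prices are nondecreasing. An arc $a=(u,v)$ enters from $r_a>0$ only while $\Delta$ increases, and from $r_a<0$ only while $\Delta$ decreases. The total increase of $\Delta$ on $\Gamma_a^0$ is at most the increase of $p_u$, which is at most $R$. The same bound holds for the total decrease on $\Gamma_a^1$. So the proof of Lemma 6 gives at most $2\phi R$ expected entries of $a$. A node that becomes a strong root remains one, which accounts for at most $n$ other pivots.

Lemma 8 now applies unchanged with the clock $p_u+p_v$, which advances by at most $2R$. It gives $\mathbb EJ=O(m+m\phi R\log m)$. Each pivot and each change of rate takes $O(1)$ operations of Lemma 14, and building the structure takes $O(n)$ of them. □

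## 8 The Tightness of the Bound

The lower bound of [BCM+15] is $\Omega(m\phi\min\{n,\phi\})$ augmentations. It meets their upper bound only for $\phi=\Omega(n)$. The base network and the doubling step below follow their construction and Zadeh's [Z73]. Our last step lets many routes share one path, so that the noise on the shared part does not affect their order.

**Theorem 15.** *Let $n\le m\le n^2$, $14\le\phi\le2^n$ and $2\le R\le n$. There is a network with $O(n)$ nodes, $O(m)$ arcs, and independent costs in $[0,1]$ of density at most $\phi$, whose cost curve almost surely has $\Omega(m\phi R)$ pieces of slope less than $R$.*

*Proof.* We first describe a *sweep step*. Suppose a network with terminals $s,t$ has maximum flow $U$, and its cost curve $g$ has $B$ interior breakpoints and slopes at most $\Lambda$. Add new terminals $s',t'$, together with $\ell$ inlet routes and $\ell$ outlet routes, each of capacity $U$.

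For odd $i$, inlet $i$ goes from $s'$ to $s$, and outlet $i$ from $t$ to $t'$. For even $i$, they go from $s'$ to $t$, and from $s$ to $t'$. The costs of consecutive inlets increase by more than $\Lambda$, and so do those of consecutive outlets.

Let $x$ be the flow through the old network. Extend $g$ to a $\Lambda$-Lipschitz function on $\mathbb R$, and drop the constraint $0\le x\le U$. Moving flow to an earlier unfilled route lowers the cost, so an optimal solution fills the routes in order. Then $x$ runs back and forth between $0$ and $U$ as the total flow grows, and the dropped constraint holds. Each of the $\ell$ sweeps reproduces all breakpoints of $g$. The new curve therefore has at least $\ell B$ breakpoints.

Put $\epsilon=1/\phi$. Every cost below is uniform on an interval of length $\epsilon$.

Start with a bipartite graph that has $n$ nodes on each side and $m$ arcs of unit capacity. Join it to $s$ and $t$ by uncapacitated arcs, and let all costs lie in $[0,\epsilon]$. Each pivot ships at most one unit, so $B\ge m-1$ by Lemma 3. Until the flow is maximum, there is an augmenting path of three arcs. So we may take $\Lambda=3\epsilon$.

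Apply the sweep step with $\ell=2$, using single arcs with costs in $[0,\epsilon]$ and $[\Lambda+\epsilon,\Lambda+2\epsilon]$. This doubles $B$. The new slopes are at most $2\Lambda+4\epsilon$, since the second sweep subtracts the old slopes. After $i$ repetitions, $\Lambda+4\epsilon=7\cdot2^i\epsilon$. Take the largest $i$ for which this is at most $1/2$. Then $2^i>\phi/28$.

Finally apply the step with $\ell=\lfloor R/2\rfloor$. The inlets branch off the consecutive nodes of one uncapacitated path that starts at $s'$. The path arcs have costs in $[1-\epsilon,1]$, and the branching arcs in $[0,\epsilon]$. The outlets are symmetric. Consecutive routes differ in cost by at least $1-2\epsilon>1/2$, and all slopes are less than $2\ell\le R$. The curve has at least $(m-1)2^i\ell=\Omega(m\phi R)$ breakpoints. □

In this range, Theorem 7(a) is tight up to a constant. The running time in Theorem 9 is optimal up to a factor $O(\log^2m)$ among all algorithms that list the curve.
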